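\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cI}{\mathcal I}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Optimal Structured, Sparse Aggregation\\ for Every Set Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Percival (2011) proved oracle inequalities with leading constant one for aggregates of least squares fits under structured sparsity. The remainders adapt to a set function and, in two cases, to a convex norm. Adaptation to the norm of a general set function was left open. We give an estimator that adapts to any positive set function and to its $\ell_2$ convex relaxation, for every design matrix. For each set function and each value of the norm, the remainder is optimal up to an absolute factor and an additive multiple of the noise variance: it matches the best remainder available under an orthonormal design. The gain can be polynomial. For the cut function on a square lattice of $M$ covariates, a vector of norm $r$ incurs a remainder of order $r^{4/3}+r\sqrt{\log M}$, whereas comparison with least squares fits cannot give less than order $rM^{1/4}$. The estimator corrects each least squares fit before averaging, using a second prior whose weights enter through their square roots.
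\end{abstract}

\section{Introduction}

A regression with many candidate covariates can be fitted accurately when a few of them explain most of the response. Given an $n\times M$ matrix $X$ and a noisy observation $y$ of a mean vector $\mu$, a sparse method such as the lasso (Tibshirani 1996) looks for an approximation $X\beta$ with few nonzero coefficients. Since no linear model need be correct, a natural guarantee is a \emph{sharp oracle inequality}
\[
\E\|X\widehat\beta-\mu\|^2\le\min_\beta\big\{\|X\beta-\mu\|^2+\phi(\beta)\big\},
\]
where the approximation error has coefficient one and the remainder $\phi$ is small for simple vectors.

Often we also know which supports are plausible. Covariates may come in overlapping groups, or lie on a lattice where the relevant ones form regions with short boundaries. A set function $\cM$ expresses this by giving each support a cost. Convex methods for such problems include the group lasso (Yuan and Lin 2006) and its overlapping version (Jacob, Obozinski and Vert 2009). Huang, Zhang and Metaxas (2009) and Bach (2010) studied more general set functions. Obozinski and Bach (2012) attached to any set function a norm that extends both the $\ell_1$ norm and the overlapping group norm.

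Aggregation gives sharp oracle inequalities without eigenvalue conditions. Building on Leung and Barron (2006), Rigollet and Tsybakov (2011) obtained remainders that adapt to the rank, to $\|\beta\|_0$ and to $\|\beta\|_1$. Percival (2011) extended these to penalized supports and to overlapping groups of at most logarithmic size. He asked for adaptation to a general set function and its convex norm, and suspected that the required approximation lemma fails in general. Rigollet and Tsybakov (2012) treated exact group sparsity for arbitrary groups. Dalalyan and Salmon (2012), Dai et al.\ (2014), Bellec (2018) and Peng (2026) studied aggregation of a given family of affine estimators. Lower bounds for exact structured sparsity appear in Lounici et al.\ (2011) and Abramovich and Grinshtein (2013). To our knowledge, the best remainder in terms of the norm of a general set function has not been determined.

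In this paper we determine it. Let $\rho(r)$ be the smallest remainder that any estimator can guarantee over the ball of radius $r$ when $X$ is the identity. We give a formula for the order of $\rho$, and one estimator that attains this order for all $r$ at once and \emph{for every design}. Thus, for every set function, the orthonormal design is least favorable up to constants. The approximation lemma does fail, and we replace it by a correction to the fits.

Section 2 recalls sparsity pattern aggregation and shows where its bound loses. Section 3 defines the estimator, and Section 4 states the results. Section 5 works out three structures, and Section 6 concludes. The appendices construct the correction and contain the proofs.

\section{Sparsity Pattern Aggregation}

\subsection{Settings and Exponential Weights}

We observe $y=\mu+\sigma\xi$, where $\mu\in\R^n$ is arbitrary, $\xi$ is standard Gaussian and $\sigma$ is known. Write $\cI=\{1,\dots,M\}$ and $R=\operatorname{rank}(X)$. For $S\subseteq\cI$, let $X_S$ be the corresponding submatrix and $P_S$ the projection onto its column span. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. We do not divide by $n$, so our $\sigma^2$ plays the role of $\sigma^2/n$ in the papers above. All constants, including those in $\lesssim$ and $\asymp$, are absolute.

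We use the following known bound (see Rigollet and Tsybakov 2012, Theorem 3.1). Let $f_b$ be finitely many fixed vectors with prior probabilities $\pi_b$. Their average $\widehat\mu$ with weights proportional to $\pi_b\exp(-\|y-f_b\|^2/4\sigma^2)$ satisfies
\begin{equation}\label{ew}
\E\|\widehat\mu-\mu\|^2\le\min_b\big\{\|f_b-\mu\|^2+4\sigma^2\log(1/\pi_b)\big\}.
\end{equation}
Sparsity pattern aggregation averages the fits $P_Sy$ in a similar way. Leung and Barron (2006) bound its risk by
\begin{equation}\label{lb}
\min_S\big\{\E\|P_Sy-\mu\|^2+4\sigma^2\log(1/\pi_S)\big\}.
\end{equation}
Percival's inequalities, which we read with $\mu$ as the target, come from \eqref{lb} through a choice of prior and Maurey's sampling argument (Pisier 1981).

\subsection{A Limitation of Least Squares Fits}\label{limit}

Take $X=I$, $\sigma=1$ and $\mu=\one_g$, the indicator of a set $g$. Every least squares fit has risk $|g\setminus S|+|S|\ge|g|$. For $0<\epsilon\le1$, the vector $\beta=\epsilon\one_g$ has error $(1-\epsilon)^2|g|$. So any remainder deduced from \eqref{lb}, with any prior, has
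\begin{equation}\label{barrier}
\phi(\epsilon\one_g)\ge\epsilon|g|.
\end{equation}
If $g$ is known, ordinary shrinkage does better. For every $\mu$ and $0<t\le 1$, the risk of $tP_gy$ exceeds $\|\beta-\mu\|^2$ by at most $\|\beta\|^2/t+t^2|g|$. This equals $2\epsilon^{4/3}|g|$ at $t=\epsilon^{2/3}$. The problem is to collect all such gains when $g$ is one of many overlapping sets and the design is arbitrary.

\section{Structured, Sparse Aggregation with Corrected Fits}

\subsection{Set Functions and Their Norms}

Let $\cM$ give each nonempty $g\subseteq\cI$ a cost in $(0,\infty]$. We assume only that the sets of finite cost cover $\cI$. Sets of infinite cost are ignored below.

Let $\cU_k$ be the family of distinct unions $g_1\cup\dots\cup g_l$ with $\sum_i\cM(g_i)\le k$, including the empty set. Define
\begin{align*}
\Psi(k)&=\max_{S\in\cU_k}|S|+\log|\cU_k|,\\
\|\beta\|_{0,\cM}&=\min\{k:\ \operatorname{supp}(\beta)\subseteq S\text{ for some }S\in\cU_k\},\\
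\Omega_X(\beta)&=\min\Big\{\sum_g\sqrt{\cM(g)}\,\|X_g\|\,\|v_g\|:\ \beta=\sum_gv_g,\ \operatorname{supp}(v_g)\subseteq g\Big\}.
\end{align*}
Then $\|\beta\|_{0,\cM}\le\cM(\operatorname{supp}\beta)$ for $\beta\ne0$. For $X=I$ we write $\Omega$; this is the $\ell_2$ relaxation of Obozinski and Bach (2012).

If $\cM(g)=|g|$, then $\Omega=\|\cdot\|_1$, and $\Omega_X\le\|\cdot\|_1$ for unit columns. If $\cM$ is one on a family $\mathcal G$ and infinite elsewhere, then $\Omega$ is the overlapping group norm $\|\cdot\|_{1,\mathcal G}$. In that case $\Omega_X\le\|\cdot\|_{1,\mathcal G}$ whenever $\|X_g\|\le1$ for each group, whatever the correlation between groups.

\subsection{The Correction}

For a budget $k>0$, call $g$ \emph{light} if $\cM(g)\le k$ and \emph{heavy} if $k<\cM(g)<\infty$. Least squares will handle the light sets. For the heavy sets we use a prior $\omega$ on multi-indices $\alpha\in\{0,1,\dots\}^M$, that is, on sparsity patterns with repetitions. For $a\in[0,\infty)^M$, put
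\[
F_\omega(a)=\sum_\alpha\sqrt{\omega_\alpha}\,\frac{a^\alpha}{\alpha!},
\qquad a^\alpha=\prod_ia_i^{\alpha_i},\quad\alpha!=\prod_i\alpha_i!.
\]
Squares of vectors are taken coordinatewise. The following lemma is the main tool.

\begin{lem}\label{corr}
For every $X$ and $\omega$, the map $T_\omega$ of Appendix A takes values in the column span of $X$. For every $\mu$ and every diagonal matrix $D$ with $\|XD\|\le1$,
\[
\E\|T_\omega(\mu+\xi)-\mu\|^2\le\|\mu\|^2-4\log F_\omega\big((DX^\top\mu)^2/9\big)+2\log2.
\]
If $\omega$ is the point mass $\delta_0$, then $T_\omega=0$.
\end{lem}

The map does not depend on $D$, so $D$ may select the set on which $\mu$ is most visible. We measure how well $\omega$ serves the heavy sets by
\begin{equation}\label{delta}
\Delta_\omega(k,r)=\sup_{a\ge0}\big\{r\Lambda_k(a)-\log F_\omega(a)\big\},
\qquad
\Lambda_k(a)=\max_{g\text{ heavy}}\Big(\frac{\sum_{i\in g}a_i}{\cM(g)}\Big)^{1/2}.
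\end{equation}
This quantity is nonnegative and does not involve the design. If no set is heavy, we put $\Lambda_k=0$, so that $\Delta_{\delta_0}=0$.

\subsection{The Aggregate Estimator}

Fix a finite list of pairs $(k_j,\omega_j)$, $j=1,\dots,J$, and let $\tau=\sqrt3\,\sigma$.
\begin{enumerate}
\item Draw independent standard Gaussian vectors $\xi_1,\xi_2,\xi_3$ with average $\bar\xi$, and set $y_l=y+\tau(\xi_l-\bar\xi)$. The $y_l$ are independent $N(\mu,\tau^2I)$ vectors. This device is from Nemirovski (2000).
\item For each pattern $S$ and each $j$, form the corrected fit
\[
f_{S,j}=P_Sy_1+\tau\,T_{\omega_j}\big((y_2-P_Sy_1)/\tau\big).
\]
\item Let $\pi_j$ be the law of the union of $l$ independent uniform draws from $\cU_{k_j}$, where $l\ge1$ is chosen with probability $2^{-l}$. Give $f_{S,j}$ prior mass $2^{-j-1}\pi_j(S)$. Give the remaining mass, at least $1/2$, to $P_{\cI}y_1$.
\item Average these candidates as in \eqref{ew}, with data $y_3$ and variance $\tau^2$.
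\end{enumerate}
The result lies in the column span of $X$, and we write it as $X\widehat\beta$. Averaging over the auxiliary noise removes the randomization without increasing the risk.

\section{Theoretical Properties}

\subsection{Bounds for Given Priors}

\begin{prp}\label{given}
For all $X,\mu,\beta$ and $j$, the excess risk $\E\|X\widehat\beta-\mu\|^2-\|X\beta-\mu\|^2$ is at most $\sigma^2$ times each of the following:
\begin{enumerate}
\item[(a)] $3R+9$;
\item[(b)] $12\Psi(k_j)+9j+17$, if $\omega_j=\delta_0$ and $\beta$ is supported in a member of $\cU_{k_j}$;
\item[(c)] $r^2/k_j+36\Psi(k_j)+12\Delta_{\omega_j}(k_j,r)+9j+38$, if $r>0$ and $\Omega_X(\beta)\le\sigma r$.
\end{enumerate}
\end{prp}

\subsection{Optimal Priors}

For $\Theta\subseteq\R^M$, the smallest uniform remainder under the identity design with unit noise is
\[
\rho(\Theta)=\inf_{\widehat\theta}\ \sup_{\theta\in\R^M,\ \beta\in\Theta}
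\big\{\E\|\widehat\theta(\theta+\xi)-\theta\|^2-\|\beta-\theta\|^2\big\},
\]
where the infimum is over all estimators. Write $\rho(r)=\rho(\{\Omega\le r\})$. Bound (c) can always be tuned to this benchmark.

\begin{prp}\label{formula}
For every set function and every $r>0$,
\[
1+\rho(r)\ \asymp\ 1+\inf_{k>0,\ \omega}\Big\{\frac{r^2}{k}+\Psi(k)+\Delta_\omega(k,r)\Big\}.
\]
\end{prp}

\begin{prp}[Main result]\label{main}
There is an absolute constant $C$ with the following property. For every set function $\cM$ there is a list $(k_j,\omega_j)$, depending only on $\cM$, such that for all $n$, $X$, $\mu$ and $\sigma$,
\[
\E\|X\widehat\beta-\mu\|^2\le
\inf_{\beta\in\R^M}\Big\{\|X\beta-\mu\|^2
+C\sigma^2\min\Big[R,\ \Psi(\|\beta\|_{0,\cM}),\ \rho\big(\Omega_X(\beta)/\sigma\big)\Big]\Big\}+C\sigma^2.
\]
Both structured terms are optimal for each $\cM$. When $X=I$, no estimator has a uniform remainder below $\sigma^2\Psi(k)/72$ on $\{\|\beta\|_{0,\cM}\le k\}$, or below $\sigma^2\rho(r)$ on $\{\Omega\le\sigma r\}$.
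\end{prp}

\subsection{Discussion of the Results}

Proposition~\ref{main} recovers Percival's rates, with larger numerical constants. For $G$ groups of size at most $m$ and $1\le k\le G$, no set is heavy and
\[
\Psi(k)\le km+k\log(eG/k).
\]
When $m\lesssim\log(eG/k)$, which is the role of his Assumption 2, this gives his grouped $\ell_0$ rate. Minimizing $r^2/k+\Psi(k)$ gives his grouped $\ell_1$ rate. Singleton groups give the ordinary rates. His penalized case follows as well: if $|g|\le\cM(g)\le\gamma|g|$, then $\Omega\ge\|\cdot\|_1$, and $\Omega_X\le\sqrt\gamma\|\cdot\|_1$ for unit columns.

The new inequality places no restriction on group sizes or on the form of the set function. It has no additive $\log M$ or $\log G$, and it is optimal for each structure separately. For a simple structure one can choose shrinkage estimators by hand and apply the results on affine aggregation cited above. Those results do not say which family to choose, or whether any family is optimal.

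The factors $\|X_g\|$ in $\Omega_X$ are needed even for unit columns. If each group consists of $m$ identical columns, the group ball of radius $r$ acts as an $\ell_1$ ball of radius $r\sqrt m$.

The orthonormal design is not least favorable for arbitrary classes. On the cube $\|\beta\|_\infty\le\epsilon$ it allows a remainder of $2\epsilon^{4/3}M$, by Section~\ref{limit}. A design that repeats $\epsilon M$ orthonormal columns $1/\epsilon$ times each maps this class onto a unit cube, and forces a remainder of order $\epsilon M$.

\section{Applications}

We take $\sigma=1$ and compute $\rho$ for three structures. By Proposition~\ref{main}, each rate is a valid remainder for every design, with $r=\Omega_X(\beta)$.

\subsection{Overlapping Groups}

\begin{prp}\label{groups}
Let $\mathcal G$ consist of $G$ groups of unit cost and largest size $m$, and let $L=\log(G+1)$.
\begin{enumerate}
\item[(a)] If $r^2\ge m+L$, then $\rho(r)\asymp\inf_{k\ge1}\{r^2/k+\Psi(k)\}$.
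\item[(b)] If $r^2\le m+L$, then
\[
1+\rho(r)\lesssim1+r^{4/3}m^{1/3}+r(mL)^{1/4}+r\sqrt L.
\]
The reverse bound holds for disjoint groups of size $m$.
\item[(c)] Let $\mathcal G$ consist of all subsets of size $m$. If $r^2\le m$ and $\lambda=rM/m^{3/2}$, then
\[
1+\rho(r)\asymp1+\begin{cases}r^{4/3}M^{1/3},&\lambda\le1,\\ r\sqrt{m\log(e\lambda)},&\lambda>1.\end{cases}
\]
\end{enumerate}
\end{prp}

For $r^2\le m$, the bound \eqref{lb} cannot give less than $r\sqrt m$, by \eqref{barrier}. Part (b) is of smaller order when $r\ge1$ and $m$ is much larger than $r^2+L$. The norm in part (c) is the support norm of Argyriou, Foygel and Srebro (2012).

\subsection{The Cut Function on a Lattice}

Cut functions are among the structural penalties that Percival proposed. Place the covariates on a $\sqrt M\times\sqrt M$ square in $\mathbb Z^2$. Let $\cM(g)$ be the number of edges of $\mathbb Z^2$ with exactly one end in $g$.

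\begin{prp}\label{cut}
For $r^2\ge\log(eM)$,
\[
\rho(r)\asymp\min\big\{M,\ r^{4/3}+r\sqrt{\log(eM)}\big\}.
\]
\end{prp}

Here $\Omega(\epsilon\one_{\cI})\le2\epsilon M^{3/4}$. By \eqref{barrier}, any remainder deduced from \eqref{lb} is at least $rM^{1/4}/2$ for $r\le2M^{3/4}$. We therefore gain a power of $M$ at every radius $r=M^c$ with $0<c<3/4$.

This example also confirms Percival's suspicion. An approximation lemma of his form would supply, for all $\mu$ and $\beta$, a set $S\in\cU_k$ with
\[
\|\mu-P_S\mu\|^2\le\|\mu-\beta\|^2+\Omega(\beta)^2/k.
\]
With $\mu=\one_{\cI}$ and $\beta=r\one_{\cI}/(2M^{3/4})$, this requires $rM^{1/4}/2\le|S|+r^2/k$. Since $|S|\le k^2/16$, it fails for fixed $r$ and $k$ and large $M$.

\section{Conclusion}

Corrected least squares fits can be aggregated so as to adapt to any positive set function and to its norm. Up to constants, every sharp oracle inequality in that norm that is possible for an orthonormal design is possible for all designs.

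The optimality is in the worst case over designs, and a particular design may allow a smaller remainder. We assume Gaussian noise of known variance and have not optimized the constants. The correction is explicit given $\omega$, but we have no efficient algorithm for it or for the optimal $\omega$.

\appendix
\section{Construction of the Correction}

For $|\alpha|=d$, take the sum of the basis tensors of $(\R^M)^{\otimes d}$ in which each index $i$ occurs $\alpha_i$ times. Let $e_\alpha$ be this sum scaled to unit length. The $e_\alpha$ are orthonormal, and
\[
\langle e_\alpha,z^{\otimes d}\rangle=\sqrt{d!/\alpha!}\;z^\alpha.
\]
Let $\Pi_{d,u}$ be the orthogonal projection in $(\R^n)^{\otimes d}$ onto
\[
\operatorname{span}\{X^{\otimes d}e_\alpha:\ |\alpha|=d,\ \sqrt{\omega_\alpha}>u\}.
\]
Define
\[
A_d=\int_0^1\Pi_{d,u}\,du,\qquad
H(z)=\sum_{d\ge0}\frac1{d!}\,(z^{\otimes d})^\top A_d\,z^{\otimes d},\quad z\in\mathbb C^n,
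\]
with no complex conjugation. Since $\|A_d\|\le1$, the function $H$ is entire and $|H(z)|\le e^{\|z\|^2}$. With $\xi'$ standard Gaussian, put
\[
p(x)=\tfrac12+\tfrac12\,\E\big|H\big((x+\mathrm i\xi')/3\big)\big|^2,
\qquad p_t(x)=\E\,p(x+\sqrt{1-t}\,\xi').
\]
The function $p$ is continuous, at least $1/2$, and bounded by a multiple of $e^{2\|x\|^2/9}$. Hence $p_t(x)$ is continuous on $[0,1]\times\R^n$. For $t<1$ it is smooth and solves the backward heat equation. With $W$ a standard Brownian bridge in $\R^n$, set
\[
T_\omega(y)=\E_W\int_0^1\nabla\log p_t(ty+W_t)\,dt.
\]
The proof of Lemma~\ref{corr} shows that this is defined for almost every $y$. Since $H$ depends only on the projection of its argument onto the column span of $X$, the values of $T_\omega$ lie in that span. If $\omega=\delta_0$, then $p=1$ and $T_\omega=0$.

The integrand is the drift of F\"ollmer (1985). Averaging it over time is a continuous form of the progressive mixture rule (see Catoni 2004). The Gaussian norm on entire functions used below is that of Bargmann (1961), and the use of subharmonicity is familiar from holomorphic hypercontractivity (Janson 1983).

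\section{Proofs and Theoretical Framework}

By rescaling, we take $\sigma=1$ throughout.

\subsection{Priors and Risk Bounds}

\begin{proof}[Proof of Lemma~\ref{corr}]
\emph{Step 1: $H(x)\ge F_\omega((DX^\top x)^2)$ for real $x$.}
Let $z=DX^\top x$ and $B=(XD)^{\otimes d}$, so that $\|B\|\le1$. Because $D$ is diagonal, $Be_\alpha$ is a multiple of $X^{\otimes d}e_\alpha$. It therefore lies in the range of $\Pi_{d,u}$ when $\sqrt{\omega_\alpha}>u$. Summing over these $\alpha$ with $|\alpha|=d$,
\[
\sum\frac{d!}{\alpha!}z^{2\alpha}
=\sum\langle Be_\alpha,x^{\otimes d}\rangle^2
=\sum\langle e_\alpha,B^\top\Pi_{d,u}x^{\otimes d}\rangle^2
\le\|\Pi_{d,u}x^{\otimes d}\|^2.
\]
Integrate over $u$, divide by $d!$ and sum over $d$.

\emph{Step 2: $p_0(0)\le1$.}
For fixed $d$ the projections are nested. So the Frobenius norm satisfies
\[
\|A_d\|_F^2=\int_0^1\!\!\int_0^1\operatorname{rank}\Pi_{d,\max(u,v)}\,du\,dv\le\sum_{|\alpha|=d}\omega_\alpha.
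\]
Let $\zeta=(\xi+\mathrm i\xi')/3$. Its entries are independent circular complex Gaussians of variance $2/9$. Homogeneous polynomials in $\zeta$ of different degrees are orthogonal. By Wick's formula, a tensor $A$ of order $l$ has $\E|\langle A,\zeta^{\otimes l}\rangle|^2\le l!\,(2/9)^l\|A\|_F^2$. Hence
\[
\E|H(\zeta)|^2\le\sum_d\binom{2d}{d}(2/9)^{2d}\|A_d\|_F^2\le1.
\]

\emph{Step 3: $\E\log p(\mu+\xi)\ge2\log H(\mu/3)-\log2$.}
By Jensen's inequality, the left side is at least $2\E\log|H(\mu/3+\zeta)|-\log2$. For fixed $\zeta$, the function $w\mapsto\log|H(\mu/3+w\zeta)|$ is subharmonic on $\mathbb C$. Its mean over $|w|=1$ is thus at least $\log H(\mu/3)$. For $|w|=1$, the vector $w\zeta$ has the law of $\zeta$. The claim follows by Fubini's theorem, which applies because $\log|H(z)|\le\|z\|^2$.

\emph{Step 4: the risk.}
Let $y=\mu+\xi$ and $Z_t=ty+W_t$. Then $Z_t=t\mu+V_t$ for a standard Brownian motion $V$. With $b_t=\nabla\log p_t(Z_t)$, It\^o's formula gives
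\[
\log p_t(Z_t)-\log p_0(0)=\int_0^t\langle b_s,dV_s\rangle+\frac t2\|\mu\|^2-\frac12\int_0^t\|b_s-\mu\|^2ds.
\]
Stop at the earlier of $1-1/l$ and the first time $\|Z_t\|\ge l$, take expectations, and let $l\to\infty$. Since $\log p_t\ge-\log2$, Fatou's lemma, monotone convergence and Step 2 give
\[
\E\int_0^1\|b_t-\mu\|^2dt\le\|\mu\|^2-2\E\log p(y).
\]
By Jensen's inequality, the left side bounds the risk of $T_\omega$. Steps 3 and 1 complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{given}]
Apply \eqref{ew} conditionally on $(y_1,y_2)$. The candidate $P_{\cI}y_1$ gives (a). The other candidates give, for every $S$,
\begin{equation}\label{select}
\E\|X\widehat\beta-\mu\|^2\le\E\|f_{S,j}-\mu\|^2+12\log\frac{2^{j+1}}{\pi_j(S)}.
\end{equation}
Write $k=k_j$ and $\omega=\omega_j$. If $S$ is a union of $l\ge1$ members of $\cU_k$, then $\pi_j(S)\ge(2|\cU_k|)^{-l}$. So
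\begin{equation}\label{bundle}
3|S|+12\log(1/\pi_j(S))\le12\,l\,(\Psi(k)+\log2).
\end{equation}
Part (b) is the case $l=1$, with $f_{S,j}=P_Sy_1$.

For (c), take a decomposition attaining $\Omega_X(\beta)\le r$. Write $\Delta=\Delta_\omega(k,r)$ and $h=\sum_{g\text{ heavy}}Xv_g$.

\emph{Heavy sets.} Fix $S$, condition on $y_1$, and let $u=\mu-P_Sy_1$. Among heavy sets with $X_g\ne0$, choose $g$ to maximize
\[
\kappa=\frac{\|X_g^\top u\|}{\|X_g\|\sqrt{\cM(g)}},
\]
and let $D=\operatorname{diag}(\one_g)/\|X_g\|$. If there is no such set, take $\kappa=0$ and $D=0$. Then $\langle u,h\rangle\le r\kappa$. The vector $a=(DX^\top u)^2/27$ has $\Lambda_k(a)\ge\kappa/\sqrt{27}\ge\kappa/6$. Lemma~\ref{corr}, applied to the mean $u/\sqrt3$, and \eqref{delta} give
\begin{align*}
\E\big[\|f_{S,j}-\mu\|^2\mid y_1\big]
&\le\|u\|^2-12\log F_\omega(a)+6\log2\\
&\le\|u\|^2-2\langle u,h\rangle+12\Delta+6\log2.
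\end{align*}
We have $\E u=(I-P_S)\mu$ and $\E\|u\|^2\le\|(I-P_S)\mu\|^2+3|S|$. Completing the square,
\begin{equation}\label{heavy}
\E\|f_{S,j}-\mu\|^2\le\|(I-P_S)(\mu-h)\|^2+3|S|+12\Delta+6\log2.
\end{equation}

\emph{Light sets.} We use a weighted form of Maurey's argument. Keep each light $g$ with $Xv_g\ne0$ independently, with probability
\[
q_g=\min\Big\{1,\ \frac{k\|Xv_g\|}{r\sqrt{\cM(g)}}\Big\}.
\]
Let $S$ be the union of the kept sets, $K$ their total cost, and $\widetilde f=\sum_{g\text{ kept}}Xv_g/q_g$. Then $\E K\le k$ and $\E\widetilde f=X\beta-h$. The variance of $\widetilde f$ is $\sum_g(q_g^{-1}-1)\|Xv_g\|^2\le r^2/k$. Since $\widetilde f$ lies in the range of $P_S$,
\begin{equation}\label{light}
\E\|(I-P_S)(\mu-h)\|^2\le\E\|\mu-h-\widetilde f\|^2\le\|\mu-X\beta\|^2+r^2/k.
\end{equation}
Merge the kept sets into bundles of cost at most $k$ until no two bundles can be merged. At most one bundle then has cost $k/2$ or less. So $S$ is a union of $l$ members of $\cU_k$ with $1\le l\le1+2K/k$, and $\E l\le3$.

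Now average \eqref{select} over $S$ and use \eqref{bundle}--\eqref{light}. The constant terms add up to $(54+12j)\log2\le9j+38$.
\end{proof}

\subsection{Set Function and Convex Norm Lower Bounds}

The function $\rho(r)$ is nondecreasing and at most $M$. It also satisfies
\begin{equation}\label{scale}
\rho(cr)\le c^2\rho(r)\qquad(c\ge1).
\end{equation}
To see this, divide the data by $c$, add noise to restore unit variance, apply an estimator for radius $r$, and multiply by $c$. In particular, $\rho$ is continuous on $(0,\infty)$.

The next lemma is a form of the second moment method (see Ingster and Suslina 2003).

\begin{lem}\label{second}
Let $(\beta,\theta)$ be random with finitely many values and $\beta\in\Theta$. Let $\theta'$ be an independent copy of $\theta$. Then
\[
\rho(\Theta)\ge\E\big[2\langle\beta,\theta\rangle-\|\beta\|^2\big]-2\log\E e^{2\langle\theta,\theta'\rangle}.
\]
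\end{lem}

\begin{proof}
Let $q(t)=\E\|\E[\theta\mid\sqrt t\,\theta+\xi]\|^2$, which is nondecreasing in $t$. The Bayes risk at $t=1$ is $\E\|\theta\|^2-q(1)$. Hence $\rho(\Theta)\ge\E[2\langle\beta,\theta\rangle-\|\beta\|^2]-q(1)$.

Let $I(t)$ be the mutual information between $\theta$ and $\sqrt t\,\theta+\xi$. Guo, Shamai and Verd\'u (2005) show that $2I'(t)=\E\|\theta\|^2-q(t)$. The Kullback--Leibler divergence of the law of $\sqrt2\,\theta+\xi$ from $N(0,I)$ is therefore
\[
\E\|\theta\|^2-I(2)=\tfrac12\int_0^2q(t)\,dt\ge q(1)/2.
\]
By Jensen's inequality, this divergence is at most the logarithm of the second moment of the likelihood ratio under $N(0,I)$. That moment is $\E e^{2\langle\theta,\theta'\rangle}$.
\end{proof}

We first treat the light sets. Related counting inequalities for random weights appear in Barvinok and Samorodnitsky (2007).

\begin{lem}\label{count}
For all $k,r>0$,
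\[
\rho(\{\|\beta\|_{0,\cM}\le k\})\ge\Psi(k)/72,\qquad
\rho(r)\ge\min\{r^2/k,\Psi(k)\}/72.
\]
\end{lem}

\begin{proof}
Write $s=\max_{S\in\cU_k}|S|$ and $N=|\cU_k|$. Let $\Theta$ be the set of $\beta$ with $\|\beta\|_{0,\cM}\le k$ and $\|\beta\|^2\le\Psi(k)$. We apply Lemma~\ref{second} twice, with $\beta=\theta$.

Independent entries $\pm1/3$ on a largest member of $\cU_k$ give
\[
\rho(\Theta)\ge s/9-2s\log\cosh(2/9)\ge s/17.
\]

Next let $S$ be uniform on $\cU_k$. Let $q_i$ be the probability that $i\in S$ given $S\cap\{1,\dots,i-1\}$. Put $w_i=\log(1/q_i)$ for $i\in S$ and $w_i=0$ otherwise. The chain rule gives
\[
\log N=\sum_iw_i+\sum_{i\notin S}\log\frac1{1-q_i}.
\]
The last sum is nonnegative, and its expectation is at most $\E\sum_iq_i\le s$. So $\theta_i=\sqrt{w_i}/2$ defines a vector in $\Theta$ with $\E\|\theta\|^2\ge(\log N-s)/4$.

Given the earlier coordinates, $e^{w_i/2}$ has mean $1-q_i+\sqrt{q_i}\le5/4$. Also
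\[
2\langle\theta,\theta'\rangle\le\tfrac14\sum_{i\in S'}w_i+\tfrac14\sum_{i\in S}w_i'.
\]
By Cauchy--Schwarz, $\E e^{2\langle\theta,\theta'\rangle}\le\E\exp(\frac12\sum_{i\in S'}w_i)\le(5/4)^s$. Hence $\rho(\Theta)\ge(\log N-3s)/4$, and
\[
\Psi(k)\le4\rho(\Theta)+4s\le72\rho(\Theta).
\]
This proves the first claim.

Any $\beta\in\Theta$ splits into pieces with disjoint supports, contained in sets of total cost at most $k$. By Cauchy--Schwarz, $\Omega(\beta)\le\sqrt k\|\beta\|\le\sqrt{k\Psi(k)}$. The second claim now follows from monotonicity and \eqref{scale}.
\end{proof}

For the heavy sets, separation in $\ell_2$ turns the lower bound into a prior.

\begin{lem}\label{dual}
For all $k,r>0$ there is a prior $\omega$ with $\Delta_\omega(k,r)\le2+16(\rho(r)+r^2/k)$.
\end{lem}

\begin{proof}
We may assume that some set is heavy. Put $\Gamma=16(\rho(r)+r^2/k)$ and $\varphi(a)=(a^\alpha/\alpha!)_\alpha\in\ell_2$. Fix an integer $l\ge0$, and let $a$ have any finitely supported law on $\{a\ge0:r\Lambda_k(a)\ge l\}$.

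Let $\theta_i=\pm\sqrt{a_i}/2$ with independent signs. Choose a heavy $g$ attaining $\Lambda_k(a)$, and let $\theta_g$ be $\theta$ with the entries outside $g$ set to zero. Put
\[
\beta=\frac{8r\,\theta_g}{\|\theta_g\|\sqrt{\cM(g)}},
\]
with $\beta=0$ if $\theta_g=0$. Then $\Omega(\beta)\le8r$, $\|\beta\|^2\le64r^2/k$ and $2\langle\beta,\theta\rangle=8r\Lambda_k(a)\ge8l$. Comparing power series,
\[
\E e^{2\langle\theta,\theta'\rangle}
=\E\prod_i\cosh\Big(\tfrac12\sqrt{a_ia_i'}\Big)
\le\E\prod_i\sum_{d\ge0}\frac{(a_ia_i')^d}{(d!)^2}
=\|\E\varphi(a)\|^2.
\]
Lemma~\ref{second} and $\rho(8r)\le64\rho(r)$ now give $\|\E\varphi(a)\|\ge e^{2l-\Gamma}$.

Let $v_l$ be the point of least norm in the closed convex hull of $\{\varphi(a):r\Lambda_k(a)\ge l\}$. Its entries are nonnegative, and we have shown that $\|v_l\|\ge e^{2l-\Gamma}$. By the projection theorem, the unit vector $c_l=v_l/\|v_l\|$ satisfies
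\[
\langle c_l,\varphi(a)\rangle\ge e^{2l-\Gamma}\quad\text{whenever }r\Lambda_k(a)\ge l.
\]
Let $c=\sum_{l\ge0}2^{-l-1}c_l$, so that $0<\|c\|\le1$, and define $\omega=c^2/\|c\|^2$. For any $a$, take $l=\lfloor r\Lambda_k(a)\rfloor$. Then
\[
\log F_\omega(a)\ge2l-\Gamma-(l+1)\log2\ge r\Lambda_k(a)-2-\Gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{formula}]
Proposition~\ref{given}(c), with $X=I$ and a list of one pair, gives the upper bound on $\rho$. Conversely, take $k=r^2/(72(1+\rho(r)))$. Then $r^2/k>72\rho(r)$, so Lemma~\ref{count} forces $\Psi(k)\le72\rho(r)$. With $\omega$ from Lemma~\ref{dual},
\begin{equation}\label{tuned}
r^2/k+\Psi(k)+\Delta_\omega(k,r)\lesssim1+\rho(r).
\end{equation}
This is the reverse bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{main}]
We have $\Psi\le2M$ and $\rho\le M$. For $i=1,\dots,\lceil\log_2(2M)\rceil$, define two pairs.
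\begin{itemize}
\item Pair $2i-1$ is $(k,\delta_0)$, where $\cU_k$ is the largest of the nested families with $\Psi(k)\le2^i$.
\item If $\{r>0:\rho(r)\le2^i\}$ is nonempty and bounded, it has a largest element $r_i$. Pair $2i$ is then one satisfying \eqref{tuned} at $r_i$. Otherwise it is arbitrary.
\end{itemize}

Fix $\beta$. The rank term is Proposition~\ref{given}(a). For the second term, take the least $i\ge1$ with $\Psi(\|\beta\|_{0,\cM})\le2^i$. Part (b) bounds the excess risk by $C2^i\lesssim1+\Psi(\|\beta\|_{0,\cM})$.

For the third term, let $r=\Omega_X(\beta)$. If $r=0$, then $X\beta=0$ and the previous case applies to the zero vector. Otherwise take the least $i\ge1$ with $\rho(r)\le2^i$, so that $2^i\le2+2\rho(r)$. If $r_i$ exists, then $r\le r_i$, and part (c) with \eqref{tuned} bounds the excess risk by $C2^i$. If it does not, then $\rho\le2^i$ everywhere. Lemma~\ref{count}, with $\cI\in\cU_k$ and a large radius, then gives $R\le M\le72\cdot2^i$, and part (a) applies.

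The optimality statements are Lemma~\ref{count} and the definition of $\rho$.
\end{proof}

\subsection{Bounds for Specific Norms and Set Functions}

Let $t$ be a random vector in $[0,1/2]^M$, and let $t'$ be an independent copy. Taking $\sqrt{\omega_\alpha}$ proportional to $\E t^\alpha$ gives
\begin{equation}\label{mix}
F_\omega(a)=\E e^{\langle t,a\rangle}\Big/\Big(\E\prod_i(1-t_it_i')^{-1}\Big)^{1/2}.
\end{equation}

\begin{lem}\label{cover}
Let $\eta>0$, and let $\mathcal T\subseteq[0,1/2]^M$ be finite and nonempty. Suppose that for each heavy $g$, some $t\in\mathcal T$ satisfies $t\ge\eta\one_g/\cM(g)$. Put $B=\log|\mathcal T|+\max_{t\in\mathcal T}\|t\|^2$. Then some $\omega$ has
\[
\Delta_\omega(k,r)\le r\sqrt{B/\eta}+r^2/(4\eta)+\log2.
\]
\end{lem}

\begin{proof}
With $t$ uniform on $\mathcal T$, \eqref{mix} gives $\log F_\omega\ge\eta\Lambda_k^2-B$. Average the unit vector $\sqrt\omega$ with $\delta_0$ and renormalize. The new prior has $\log F_\omega\ge x-\log2$, where $x=(\eta\Lambda_k^2-B)_+$. Finally,
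\[
r\Lambda_k\le r\sqrt{B/\eta}+r\sqrt{x/\eta}\le r\sqrt{B/\eta}+x+r^2/(4\eta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{groups}]
Note that $\Psi(1)=m+L$.

(a) Lemma~\ref{count} gives $\rho(r)\ge1/72$. For $k\ge1$ no set is heavy. For $k<1$ we have $r^2/k\ge(r^2+\Psi(1))/2$. So Proposition~\ref{formula} gives the claim.

In (b) and (c), the upper bounds use Proposition~\ref{formula} with $k=1/2$. Then $\Psi(k)=0$, and $r^2/k$ is at most a constant times the stated rate. For the lower bounds, pick a uniform group, give $\theta$ independent entries $\pm\sqrt b$ on it, and let $\beta=r\theta/\|\theta\|$. Lemma~\ref{count} gives $r^2\le72\rho(r)$. With Lemma~\ref{second}, this yields
\begin{equation}\label{test}
73\rho(r)\ge2r\sqrt{mb}-2\log\E(\cosh2b)^{|g\cap g'|},
\end{equation}
where $g$ and $g'$ are independent uniform groups.

(b) Use Lemma~\ref{cover} with $\mathcal T=\{\eta\one_g:g\in\mathcal G\}$, so that $B\le L+\eta^2m$, and with
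\[
\eta=\min\big\{1/2,\ \max\big(\sqrt{L/m},\,(r^2/m)^{1/3}\big)\big\}.
\]
If $\eta<1/2$, then $B\le2\eta^2m$ and $\Delta_\omega\lesssim1+r(mL)^{1/4}+r^{4/3}m^{1/3}$. If $\eta=1/2$, then $m\le8(L+r^2)$ and $\Delta_\omega\lesssim1+r\sqrt L+r^2$.

For disjoint groups, the expectation in \eqref{test} is at most $1+G^{-1}e^{2m\min(b,b^2)}$. Choosing $b$ with $2m\min(b,b^2)=L$ gives the two terms involving $L$. Choosing $b=(r^2/m)^{1/3}/4$ gives the term $r^{4/3}m^{1/3}$.

(c) In \eqref{mix}, let the $t_i$ be independent, equal to $1/2$ with probability $q$ and to zero otherwise. The denominator is $(1+q^2/3)^{M/2}$. Put $u=r/\sqrt m\le1$ and $\psi(b)=\log(1-q+qe^{b/2})$. Since $\psi$ is convex and nonnegative on $[0,\infty)$,
\[
\Delta_\omega\le Mq^2+m\sup_{b\ge0}\{u\sqrt b-\psi(b)\}.
\]
If $\lambda\le1$, take $q=(r^2/M)^{1/3}$ and use $\psi(b)\ge qb/2$. This gives $\Delta_\omega\le\frac32r^{4/3}M^{1/3}$. If $\lambda>1$, take $q=u/\sqrt\lambda$, so that $Mq^2=r\sqrt m$. By concavity of the logarithm,
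\[
\psi(b)\ge\log\big(1-u+ue^{b/2}/\sqrt\lambda\big)\ge u(b-\log\lambda)/2.
\]
Together with $\psi\ge0$, this gives $\Delta_\omega\le r\sqrt m\,(3/2+\sqrt{\log\lambda})$.

For the lower bound, a uniform group contains a fixed set of size $l$ with probability at most $(m/M)^l$. So the expectation in \eqref{test} is at most $\exp\{m^2(\cosh2b-1)/M\}$, and
\[
73\rho(r)\ge2r\sqrt m\,\big\{\sqrt b-(\cosh2b-1)/\lambda\big\}.
\]
Take $b=\lambda^{2/3}/4$ if $\lambda\le1$, and $b=\log(e\lambda)/4$ otherwise. In both cases $(\cosh2b-1)/\lambda\le\sqrt b/2$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{cut}]
The cut function is additive over connected components. Giving disconnected sets infinite cost therefore changes neither $\cU_k$ nor, by Cauchy--Schwarz, $\Omega$. We make this change. Put $L=\log(eM)$ and $k=4\min(r^{2/3},r/\sqrt L)\ge4$. Then
\[
r^2/k\ \asymp\ k^2+kL\ \asymp\ r^{4/3}+r\sqrt L.
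\]

A member of $\cU_k$ has at most $k$ boundary edges. It meets at most $k/2$ rows and columns in total, so it has at most $k^2/16$ sites. It is determined by its boundary edges, so $|\cU_k|\le(4M+1)^k$. Conversely, $\cU_k$ contains a square of side $\min(\lfloor k/4\rfloor,\sqrt M)$ and every set of at most $\lfloor k/4\rfloor$ sites. Hence
\[
\min(M,\,k^2+kL)\lesssim\Psi(k)\lesssim k^2+kL.
\]
Lemma~\ref{count} now gives the lower bound.

A heavy set of cost $P$, with $k<P\le4M$, is connected. So it lies in a $P\times P$ square $Q$ whose lower left corner is one of the $M$ sites. Apply Lemma~\ref{cover} with $\eta=k/2$ and the vectors $(k/2P)\one_{Q\cap\cI}$. Then $B\le\log(4M^2)+k^2/4$, so $\Delta_\omega\lesssim r^2/k+k^2+L$. If no set is heavy, $\Delta_{\delta_0}=0$. Proposition~\ref{formula} and $\rho\le M$ give the upper bound.
\end{proof}

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

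Abramovich, F. and Grinshtein, V. (2013). Model selection in regression under structural constraints. \emph{Electron. J. Statist.} 7. arXiv:1206.3422.

Argyriou, A., Foygel, R. and Srebro, N. (2012). Sparse prediction with the $k$-support norm. \emph{NIPS}.

Bach, F. (2010). Structured sparsity-inducing norms through submodular functions. \emph{NIPS}.

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. \emph{Comm. Pure Appl. Math.} 14.

Barvinok, A. and Samorodnitsky, A. (2007). Random weighting, asymptotic counting, and inverse isoperimetry. \emph{Israel J. Math.} 158. arXiv:math/0302177.

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. \emph{Ann. Statist.} 46.

Catoni, O. (2004). \emph{Statistical Learning Theory and Stochastic Optimization}. Springer.

Dai, D., Rigollet, P., Xia, L. and Zhang, T. (2014). Aggregation of affine estimators. \emph{Electron. J. Statist.} 8.

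Dalalyan, A. S. and Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. \emph{Ann. Statist.} 40.

F\"ollmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}. Springer.

Guo, D., Shamai, S. and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51.

Huang, J., Zhang, T. and Metaxas, D. (2009). Learning with structured sparsity. \emph{ICML}.

Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Jacob, L., Obozinski, G. and Vert, J.-P. (2009). Group lasso with overlap and graph lasso. \emph{ICML}.

Janson, S. (1983). On hypercontractivity for multipliers on orthogonal polynomials. \emph{Ark. Mat.} 21.

Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. \emph{IEEE Trans. Inform. Theory} 52.

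Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. \emph{Ann. Statist.} 39.

Nemirovski, A. (2000). Topics in non-parametric statistics. In \emph{Lectures on Probability Theory and Statistics}. Springer.

Obozinski, G. and Bach, F. (2012). Convex relaxation for combinatorial penalties. arXiv:1205.1240.

Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Percival, D. (2011). Structured, sparse aggregation. arXiv:1111.4494.

Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique.

Rigollet, P. and Tsybakov, A. B. (2011). Exponential screening and optimal rates of sparse estimation. \emph{Ann. Statist.} 39.

Rigollet, P. and Tsybakov, A. B. (2012). Sparse estimation by exponential weighting. \emph{Statist. Sci.} 27.

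Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{J. Roy. Statist. Soc. B} 58.

Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. \emph{J. Roy. Statist. Soc. B} 68.

\endgroup
\end{document}
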